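\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\Hn}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{On the Statistical Query Complexity of Deep Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that weakly learning a random network with sign activation, width $n$ and depth $h$ takes $\exp(\Omega(n^2h))$ statistical queries, for all depths from $\Theta(\log\log n)$ to $n/\log^3 n$. The bound is exponential in the number of weights, whereas the earlier bound was exponential in the depth. It holds for tolerance and target correlation $\lambda^h$, for every fixed $\lambda>\sqrt{2/\pi}$. The constant $\sqrt{2/\pi}$ is optimal, and the exponent $n^2h$ is optimal up to a factor $O(\log n)$. We also show that every one-pass learner needs either $\Omega(n^2h^2)$ bits of memory or $e^{\Omega(h)}$ examples.
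\end{abstract}

\section{Introduction}
\label{sec:intro}

A function may be computed by a small network and still be hard to learn. To see whether this is typical, one can draw the weights of a \emph{teacher} network at random and ask what it costs to predict its output.

Das, Gollapudi, Kumar and Panigrahy~\cite{DGKP} studied this question for teachers with $n$ Boolean inputs, width $n$, depth $h$, Gaussian weights and $\sgn$ activations. They proved that a statistical query (SQ) algorithm that makes $q$ queries of tolerance $\tau$ and achieves correlation $\tau$ with the teacher must have $q/\tau^2\ge e^{\Omega(h)}$, for depths up to about $\sqrt n$. This is superpolynomial when $h=\omega(\log n)$. It is far from the cost of exhaustive search, since the teacher has about $n^2h$ weights.

In this work we show that exhaustive search is nearly optimal. Our main result, proved in Section~\ref{sec:sq}, reads informally as follows.
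\begin{quote}
Weakly learning a random deep $\sgn$ network takes $\exp(\Omega(n^2h))$ statistical queries, even when their tolerance is exponentially small in the depth.
\end{quote}
More precisely, fix $\lambda\in(\sqrt{2/\pi},1)$. There are $\kappa,C>0$ such that, for $C\log\log n\le h\le n/\log^3 n$, an algorithm that makes $\exp(\kappa n^2h)$ queries of tolerance $\lambda^h$ exceeds correlation $\lambda^h$ with probability at most $e^{-\kappa h}$. Deeper networks satisfy the bound for $h=\lfloor n/\log^3 n\rfloor$. The statement is false for every $\lambda<\sqrt{2/\pi}$, and $\exp(O(n^2h\log n))$ queries of constant tolerance suffice to learn the teacher to any constant accuracy.

The proof in~\cite{DGKP} bounds the second moment of the correlation between the teacher and a fixed function. We need moments of order $n^2$, and these are dominated by rare teachers that are easy to learn. To remove those teachers, we write the weights as $U+\eps V$ with $\eps=8/n$, condition on $U$, and expand the output in the perturbation $V$. The terms that involve few layers have a small sum, by a random walk argument that does not refer to the query. For a term that involves many layers, we bound a moment of order $n$ by showing that $\Theta(n)$ inputs have a nearly orthonormal image at most layers. Each neuron occurs in only an $O(1/n)$ fraction of the terms, and this raises the order of the moment from $n$ to $n^2$.

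The resulting estimate also applies outside the SQ model. In Section~\ref{sec:memory} we deduce the following.
\begin{quote}
A learner that reads random examples in one pass needs either $\Omega(n^2h^2)$ bits of memory or $e^{\Omega(h)}$ examples.
\end{quote}
This covers online gradient descent on any student that fits in this memory, which is $\Omega(h)$ bits for each weight of the teacher.

\paragraph{Related work.}
The closest results are those of~\cite{DGKP} and of Agarwal, Awasthi and Kale~\cite{AAK}. The latter show that depth improves the conditioning of Gram matrices, and they extend the $e^{\Omega(h)}$ query bound to sufficiently wide random networks with general normalized activations. We treat only $\sgn$. Like both papers, we use the reduction to correlational queries of Bshouty and Feldman~\cite{BF}. The walk that describes two inputs of a random $\sgn$ network appears in~\cite{DGKP} and in work on noise sensitivity~\cite{JSZ,Jonasson}.

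For shallow networks, superpolynomial bounds are known against correlational and general statistical queries~\cite{GGJKK,CGKM}, using specially constructed weights. Daniely and Vardi~\cite{DV} prove conditional hardness for random weights when the input distribution may depend on the weights. Here the weights are random and the inputs are uniform. On the positive side, Daniely, Srebro and Vardi~\cite{DSV} learn random networks of constant depth with Lipschitz activations to any constant error in polynomial time.

Our main outside tools are the H\"older inequalities of Chen, Dafnis and Paouris~\cite{CDP} and of Finner~\cite{Finner}. The way we use the latter is related to tail bounds for read-$k$ families~\cite{GLSS}. The method for passing from correlation bounds to memory bounds is due to Raz~\cite{Raz} and to Garg, Raz and Tal~\cite{GRT}.

\section{Background and notation}
\label{sec:prelim}

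Scalar functions act entrywise on vectors and matrices. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|Z\|_p=(E|Z|^p)^{1/p}$ for a random variable $Z$. Logarithms are natural. For functions on $\{\pm1\}^n$, let $\ip fg=E_x[f(x)g(x)]$ with $x$ uniform. The letter $g$ always denotes a function from $\{\pm1\}^n$ to $[-1,1]$. Let $\Bern(n,m)$ be the law of the average of $n$ independent signs of mean $m$.

The network maps $x^{(0)}=x\in\{\pm1\}^n$ through the layers
\[
x^{(t)}=\sgn(W^{(t)}x^{(t-1)}),\qquad t=1,2,\ldots,
\]
where the $W^{(t)}$ are $n\times n$ matrices with independent $\N(0,1)$ entries. The output $f(x)=f_W(x)$ is the first coordinate of the last layer.\footnote{The inputs in~\cite{DGKP} are uniform on half of the cube. This is equivalent, because $f$ is almost surely odd.} Throughout, $n$ is sufficiently large in terms of all fixed constants,
\[
1\le h\le n/\log^3 n,
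\]
and the network has depth \emph{at least} $h$. The main case is depth exactly $h$.

Let $\gamma=\sqrt{2/\pi}$ and $\mu(c)=(2/\pi)\arcsin c$. By Sheppard's formula, the signs of two jointly Gaussian centered variables with correlation $c$ have correlation $\mu(c)$.

\begin{lemma}
\label{lem:mu}
(i) For $|c|\le1$, $|\mu(c)-2c/\pi|\le(1-2/\pi)|c|^3$.
(ii) For $0\le c<1$, $\artanh\mu(c)\le(2/\pi)\artanh c$.
\end{lemma}
\begin{proof}
The Taylor series of $\mu$ has only odd powers, and its coefficients are nonnegative and sum to $1$. This gives (i). For (ii), put $c=\sin(\pi m/2)$. Both sides vanish at $m=0$, and their derivatives in $m$ are $1/(1-m^2)$ and $1/\cos(\pi m/2)$. The product formula for the cosine gives $\cos(\pi m/2)\le1-m^2$ on $[0,1]$.
\end{proof}

We use two known forms of H\"older's inequality. A correlation matrix is a positive semidefinite matrix with unit diagonal.

\begin{lemma}
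\label{lem:holder}
(i) {\rm\cite[Theorem 1]{CDP}} If $G$ is a correlation matrix, $y\sim\N(0,G)$, and the functions $\phi_i$ are nonnegative, then $E\prod_i\phi_i(y_i)\le\prod_i\|\phi_i(y_i)\|_{\|G\|}$.

(ii) {\rm\cite{Finner}} Let $Y_1,\ldots,Y_k$ be functions of independent random vectors, each of which is an argument of at most $p$ of the functions. Then $E\prod_i|Y_i|\le\prod_i\|Y_i\|_p$.
\end{lemma}

The next two estimates are proved in the Appendix.

\begin{lemma}
\label{lem:cov}
There is an absolute constant $K\ge1$ with the following property. Let $G$ be a correlation matrix of order at most $p$, and let $s_1,\ldots,s_{n'}$, $n'\le n$, be independent copies of $\sgn(y)$, where $y\sim\N(0,G)$. Put
\[
\zeta=\frac{1}{n\|G\|}\Big\|\sum_j\big(s_js_j^\top-\mu(G)\big)\Big\|.
\]
Then $E e^{\theta n\zeta}\le\exp(3p+K\theta^2n)$ for $0\le\theta\le1/K$.
\end{lemma}

\begin{lemma}
\label{lem:row}
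Let $G$ be a correlation matrix with $\|G-I\|\le\delta\le1/2$, and let $y\sim\N(0,G)$. If $m$ of the functions $\phi_i:\R\to[-1,1]$ have mean zero under $\N(0,1)$, then $|E\prod_i\phi_i(y_i)|\le(3\sqrt\delta)^m$.
\end{lemma}

\section{A decomposition property}
\label{sec:decomposition}

In this section we split $f$ into two parts. One is small in mean square. The other, outside a rare event, has a very small high moment of correlation with every fixed function.

Rescaling a weight matrix does not change $f$. We may therefore write
\[
W^{(t)}=U^{(t)}+\eps V^{(t)}\quad(1\le t\le h),\qquad\eps=8/n,
\]
where $U$ and $V$ have independent $\N(0,1)$ entries. We regard any layers above $h$ as part of $U$. Thus $f(x)=\chi(x^{(h)})$ for a $\pm1$-valued function $\chi$ determined by $U$.

A \emph{neuron} is a pair $\nu=(t,j)\in[h]\times[n]$, and $U_\nu,V_\nu$ are the $j$th rows of $U^{(t)},V^{(t)}$. For a set $F$ of neurons, run the network with weights $U$ on $x$, negating the output of every neuron in $F$. Let $v_t^F(x)$ be the output of layer $t$ divided by $\sqrt n$, with $v_0^F(x)=x/\sqrt n$. These unit vectors do not depend on $V$. For $\nu=(t,j)$ define, suppressing $x$,
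\[
a_\nu^F=\frac{U_\nu\cdot v_{t-1}^F}{\eps},\qquad
J_\nu^F=\one\big[\sgn(a_\nu^F+V_\nu\cdot v_{t-1}^F)\ne\sgn(a_\nu^F)\big].
\]
So $J_\nu^F$ indicates that the perturbation would flip $\nu$. Both quantities depend on $F$ only through its neurons in layers below $t$.

By induction on the layers, exactly one set $F$ satisfies $J_\nu^F=\one[\nu\in F]$ for all $\nu$, and for this set $\sqrt n\,v_t^F=x^{(t)}$ for all $t\le h$. Hence
\begin{equation}
\label{eq:expansion}
f(x)=\sum_F\chi(\sqrt n\,v_h^F)\prod_{\nu\in F}J_\nu^F\prod_{\nu\notin F}(1-J_\nu^F)
=\sum_{F\subseteq T}(-1)^{|T\setminus F|}\chi(\sqrt n\,v_h^F)\prod_{\nu\in T}J_\nu^F,
\end{equation}
where the last sum is over pairs of sets of neurons. The \emph{cost} of the pair $(F,T)$ at $x$ is $\sum_{\nu\in T}(1+|a_\nu^F|)$. We first discard the costly pairs.

\begin{lemma}
\label{lem:trunc}
There is an absolute integer $A\ge1$ such that the following holds with $r=Ah$. If $\tilde f(x)$ is the sum of the terms of~\eqref{eq:expansion} of cost at most $r$, then $\|f(x)-\tilde f(x)\|_2\le e^{-h}$ for every $x$.
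\end{lemma}
\begin{proof}
Let
\[
Z_t=\sum_{F\subseteq T\subseteq[t]\times[n]}\ \prod_{\nu\in T}e^{1+|a_\nu^F|}J_\nu^F.
\]
Then $Z_0=1$ and $|f(x)-\tilde f(x)|\le e^{-r}Z_h$. We obtain $Z_t$ by multiplying each term of $Z_{t-1}$ by $\prod_\nu(1+2e^{1+|a_\nu^F|}J_\nu^F)$, where $\nu$ ranges over layer $t$. Given the lower layers, the $n$ factors of this product are independent. The density of $a_\nu^F$ is at most $\eps$, and $\Pr[J_\nu^F=1\mid a_\nu^F=a]\le e^{-a^2/2}$. So each factor has second moment at most
\[
1+8e^2\eps\int_\R e^{2|a|-a^2/2}\,da=1+O(1/n).
\]
Minkowski's inequality, applied conditionally on the lower layers, gives $\|Z_t\|_2\le e^{A-1}\|Z_{t-1}\|_2$ for an absolute integer $A\ge1$. The lemma follows.
\end{proof}

Now center each indicator by setting $\phi_\nu^F=J_\nu^F-E_VJ_\nu^F$. Given $U$ and $x$, this is a function of the standard normal variable $V_\nu\cdot v_{t-1}^F$, with mean zero and values in $[-1,1]$. Expanding the products gives
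\begin{equation}
\label{eq:centered}
\tilde f(x)=\sum_{|T|\le r}\ \sum_{F,S\subseteq T}b_{T,F,S}(x)\prod_{\nu\in S}\phi_\nu^F(x).
\end{equation}
The coefficients do not depend on $V$. They lie in $[-1,1]$ and vanish when the cost exceeds $r$, so
\begin{equation}
\label{eq:weight}
|b_{T,F,S}(x)|\le e^r\,w_{T,F}(x),\qquad\text{where }w_{T,F}(x)=\prod_{\nu\in T}e^{-|a_\nu^F(x)|}.
\end{equation}
Fix a constant $\beta\in(0,1)$ for the rest of the section. Let $f^\hi$ be the sum of the terms of~\eqref{eq:centered} in which $S$ meets more than $\beta h$ layers.

\subsection{Exponential decay of the low-degree part}

We bound $f-f^\hi$ by comparing two perturbations of the same network on the same input.

\begin{lemma}
\label{lem:low}
For every $x$,
\[
\|f(x)-f^\hi(x)\|_2\le O(\sqrt{\log n})\,8^{\beta h/2}(\gamma+o(1))^h+e^{-h},
\]
where the $o(1)$ term depends only on $n$.
\end{lemma}
\begin{proof}
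Given $U$, let $f(x)=\sum_{\Lambda\subseteq[h]}f^{=\Lambda}$ be the orthogonal (Efron--Stein) decomposition with respect to $V^{(1)},\ldots,V^{(h)}$; see~\cite[Chapter 8]{ODonnell}. Let $\Pi$ be the projection onto the components with $|\Lambda|\le\beta h$. A term of~\eqref{eq:centered} lies in the component indexed by the layers that $S$ meets. Thus $f^\hi=(1-\Pi)\tilde f$, and Lemma~\ref{lem:trunc} gives
\[
\|f(x)-f^\hi(x)\|_2\le\|\Pi f(x)\|_2+e^{-h}.
\]
Form a second network $f'$ with the same $U$: independently for each $t$, keep $V^{(t)}$ with probability $1/8$ and otherwise resample it. Then
\[
\|\Pi f(x)\|_2^2\le8^{\beta h}\sum_\Lambda8^{-|\Lambda|}\|f^{=\Lambda}\|_2^2=8^{\beta h}E[f(x)f'(x)].
\]
It remains to show that $E[f(x)f'(x)]\le O(\log n)(2/\pi+o(1))^h$.

Let $c_t$ be the cosine between the outputs of layer $t$ in the two networks. This is a Markov chain with $c_0=1$. For $t\le h$ we have $c_t\sim\Bern(n,\mu(\xi_tc_{t-1}))$, where $\xi_t=1$ with probability $1/8$ and $\xi_t=1/(1+\eps^2)$ otherwise. Call this transition operator $P$. Layers above $h$ follow the operator $P_0$ in which $\xi_t=1$ always.

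Order the odd functions on the states by comparing them at the nonnegative states. As observed in~\cite{DGKP}, a step from a nonnegative state is at least as likely to reach $c'\ge0$ as to reach $-c'$. Hence $P$ and $P_0$ preserve oddness and this order. Since $P_0\id=\mu\le\id$, exchangeability of the coordinates gives $E[f(x)f'(x)]\le(P^h\id)(1)$.

Let $\Hn_b=\sum_{j=1}^b1/j$. At the state $c=(2b-n)/n$ put $\psi_0(c)=(\Hn_b-\Hn_{n-b})/2$. Let $\psi=\psi_0$, except that $\psi(\pm1)=\pm2\Hn_n$. Then $\psi$ is odd and $\id\le2\psi$. It suffices to prove
\begin{equation}
\label{eq:drift}
P\psi\le(2/\pi+o(1))\,\psi,
\end{equation}
because this gives $(P^h\id)(1)\le4\Hn_n(2/\pi+o(1))^h$.

Let $0\le m<1$ and $q=(1+m)/2$. For $b$ binomial with parameters $n$ and $q$, the formula $\Hn_b=\int_0^1(1-z^b)/(1-z)\,dz$ yields $E\Hn_b=\sum_{j=1}^n(1-(1-q)^j)/j$. So for $c'\sim\Bern(n,m)$,
\[
E\psi(c')\le\frac12\sum_{j=1}^n\frac{q^j-(1-q)^j}{j}+2\Hn_nq^n\le\artanh m+2\Hn_nq^n.
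\]
Consider a state $0<c<1$. Then $m\le\mu(c)\le\mu(1-2/n)$, so $q\le1-2/(\pi\sqrt n)$. By Lemma~\ref{lem:mu}(ii),
\[
P\psi(c)\le(2/\pi)\artanh c+2\Hn_ne^{-2\sqrt n/\pi}.
\]
The last term is $o(\psi(c))$, as $\psi(c)\ge1/(2n)$. Moreover,
\[
\artanh c=\frac12\log\frac b{n-b}\le\frac12\sum_{j=n-b+1}^b\frac1{j-1}
\le\min\Big\{\Big(1+\frac1{n-b}\Big)\psi(c),\ \psi(c)+\frac12\Big\}.
\]
Use the first bound if $n-b\ge\sqrt n$. Otherwise $\psi(c)=\Omega(\log n)$, and we use the second. This proves~\eqref{eq:drift} for $0<c<1$. At $c=0$ both sides vanish.

Finally, $\arccos(1/(1+\eps^2))\ge\eps$, so the chain stays at $1$ with probability at most $1/8+(1-\eps/\pi)^n<1/4$. At all other states $\psi\le\Hn_n/2$. Hence $P\psi(1)\le\Hn_n=\psi(1)/2$.
\end{proof}

\subsection{Repulsion for many inputs}

To study $f^\hi$ we replace the cube by a sample $X=(X_1,\ldots,X_M)$ of $M=\lceil e^{n/200}\rceil$ independent uniform inputs, independent of the weights. Let $p=2\lfloor\alpha n/2\rfloor$, where $\alpha>0$ is a constant to be chosen.

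Fix $F\subseteq T$ with $|T|\le r$. For a tuple $\bi=(i_1,\ldots,i_p)\in[M]^p$, put $w(\bi)=\prod_{l=1}^pw_{T,F}(X_{i_l})$. Let $G_t$ be the Gram matrix of the vectors $v_t^F(X_i)$, as $i$ ranges over the \emph{distinct} indices in $\bi$, and let $D_t=\|G_t-I\|$.

\begin{definition}
\label{def:good}
The tuple $\bi$ is \emph{degenerate at $t$} if, for more than $p/\log n$ positions $l$, the vector $v_t^F(X_{i_l})$ is within distance $1/4$ of the span of $v_t^F(X_{i_1}),\ldots,v_t^F(X_{i_{l-1}})$. It is \emph{degenerate} if this holds for some $0\le t<h$. It is \emph{$\delta$-good} if it is not degenerate and $D_t>\delta$ for at most $\beta h/4$ values of $0\le t<h$.
\end{definition}

A position that repeats an earlier index has distance zero from the span. So in a good tuple at least $p-2p/\log n\ge p/2$ indices occur exactly once. Below, $E_\bi$ is the average over $[M]^p$.

\begin{lemma}
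\label{lem:tuples}
For all $\delta\in(0,1/2]$ and $B'>0$ there is $\alpha>0$ such that, with probability at least $1-e^{-2h}$ over $(U,X)$, all $F\subseteq T$ with $|T|\le r$ satisfy
\[
E_\bi[w(\bi)]\le\big(\eps^{|T|}e^{4r}\big)^p,\qquad
E_\bi\big[w(\bi)\,\one[\bi\text{ is not $\delta$-good}]\big]\le\big(\eps^{|T|}e^{-B'h}\big)^p.
\]
\end{lemma}
\begin{proof}
There are at most $(2nh+1)^r=e^{o(n)}$ pairs $(F,T)$. It is therefore enough to prove the bounds for one pair with failure probability $e^{-\Omega(n)}$. We drop the superscript $F$.

\emph{Separation.} Call the sample separated if $|v_t(X_i)\cdot v_t(X_{i'})|\le1/2$ for all $i\ne i'$ and $0\le t\le h$. Negating a neuron does not change the inner products at its layer. So this inner product starts with law $\Bern(n,0)$ and moves from $c$ to $\Bern(n,\mu(c))$. Since $\mu(1/2)=1/3$, Hoeffding's inequality shows that separation fails with probability at most $2(h+1)M^2e^{-n/72}=e^{-\Omega(n)}$.

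\emph{Degenerate tuples.} In a separated sample the vectors $v_t(X_i)$ are at mutual distance at least $1$. Those within distance $1/4$ of a subspace of dimension at most $p$ project to points of its unit ball at mutual distance at least $1/2$. By comparing volumes, there are at most $5^p$ of them. For small $\alpha$ we have $5^p/M\le e^{-n/400}$. Choosing the indices one at a time, the fraction of degenerate tuples is then at most
\begin{equation}
\label{eq:degenerate}
h\,2^p\exp\Big(-\frac{np}{400\log n}\Big)\le\frac12\big(\eps^re^{-B'h}\big)^p,
\end{equation}
because $r\log n=O(n/\log^2n)$. As $w(\bi)\le1$, this also bounds their contribution to both averages.

\emph{The weight of a nondegenerate tuple.} Fix $\bi$ and $\nu=(t,j)\in T$. Condition on $X$ and the layers below $t$, and suppose that $\bi$ is not degenerate at $t-1$. Reveal the variables $U_\nu\cdot v_{t-1}(X_{i_l})$ in order. At least $p-p/\log n$ of them have conditional standard deviation at least $1/4$, and so have conditional density at most $2$. Therefore
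\begin{equation}
\label{eq:marked}
E_{U_\nu}\prod_{l=1}^pe^{-|a_\nu(X_{i_l})|}\le(4\eps)^{p-p/\log n}\le(11\eps)^p.
\end{equation}
Applying this layer by layer gives
\begin{equation}
\label{eq:nondeg}
E_{U,X}\big[w(\bi)\,\one[\bi\text{ is not degenerate}]\big]\le(11\eps)^{p|T|}.
\end{equation}

\emph{Contraction of the Gram matrix.} Let $G$ be a correlation matrix whose off-diagonal entries lie in $[-1/2,1/2]$. Since $G^2\preceq\|G\|G$, every row satisfies $\sum_{j\ne i}G_{ij}^2\le\|G\|-1\le\|G-I\|$. The norm of a symmetric matrix is at most its largest absolute row sum, so Lemma~\ref{lem:mu}(i) gives
\begin{equation}
\label{eq:contract}
\|\mu(G)-I\|\le\frac2\pi\|G-I\|+\Big(1-\frac2\pi\Big)\max_i\sum_{j\ne i}|G_{ij}|^3\le\frac56\|G-I\|.
\end{equation}

For the fixed tuple, write $G_t=\frac1n\sum_js_{t,j}s_{t,j}^\top$, where $s_{t,j}$ lists the $j$th output bit of layer $t$ over the distinct indices. Put $G_{-1}=I$ and $D_{-1}=0$. Given the past, the vectors $s_{t,j}$ with $(t,j)\notin T$ are independent and distributed as the sign of $\N(0,G_{t-1})$. This also holds for $t=0$, where they list the input bits and the past is empty. Define
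\[
\zeta_t=\frac1{n\|G_{t-1}\|}\Big\|\sum_{j:(t,j)\notin T}\big(s_{t,j}s_{t,j}^\top-\mu(G_{t-1})\big)\Big\|.
\]
Let $r_t$ be the number of neurons of $T$ in layer $t$, with $r_0=0$. Each omitted summand has norm at most $p$. For a separated sample, \eqref{eq:contract} now gives
\[
D_t\le\tfrac56D_{t-1}+(1+D_{t-1})\zeta_t+\alpha r_t.
\]
Add $\delta$, divide by $\delta+D_{t-1}$ and use $\log(1+y)\le y$ to obtain
\begin{equation}
\label{eq:telescope}
\log\frac{\delta+D_t}{\delta+D_{t-1}}\le-\frac1{12}\one[D_{t-1}>\delta]+\frac{\zeta_t+\alpha r_t}{\delta}.
\end{equation}
The left sides have a nonnegative sum over $0\le t\le h$. Put $\eta=\delta\beta/50$. If the sample is separated and $\bi$ is neither degenerate nor $\delta$-good, it follows for small $\alpha$ that
\[
\sum_{t=0}^h\zeta_t\ge\delta\beta h/48-\alpha Ah\ge\eta h.
\]
Call this event $\mathcal B_\bi$: the sample is separated and $\bi$ is neither degenerate nor $\delta$-good. Given the past, $\zeta_t$ depends on the rows of $U^{(t)}$ outside $T$, while the factors in~\eqref{eq:marked} depend on the rows in $T$. We can thus apply~\eqref{eq:marked} and Lemma~\ref{lem:cov} together, layer by layer. With $\theta=\eta/(4K)$ this gives
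\begin{align}
E_{U,X}[w(\bi)\one_{\mathcal B_\bi}]
&\le e^{-\theta n\eta h}\,E_{U,X}\Big[w(\bi)\,\one[\bi\text{ is not degenerate}]\prod_{t=0}^he^{\theta n\zeta_t}\Big]\notag\\
&\le(11\eps)^{p|T|}\exp\big(-\theta n\eta h+2h(3p+K\theta^2n)\big)\notag\\
&=(11\eps)^{p|T|}\exp\big(6ph-\eta^2nh/(8K)\big).\label{eq:bad}
\end{align}

Average~\eqref{eq:nondeg} and~\eqref{eq:bad} over $\bi$. By Markov's inequality, neither average exceeds its bound by a factor of more than $e^{ph}$, except with probability $2e^{-ph}$. Adding~\eqref{eq:degenerate} gives the first claim. It also gives the second if $\alpha$ is so small that $\eta^2/(8K\alpha)\ge3A+B'+8$.
\end{proof}

\subsection{Moments of the high-degree part}

Write $\ip{\cdot}{\cdot}_X$ for correlation under the uniform distribution on the sample. Let $f_T$ be the sum of the terms of $f^\hi$ with a given $T$, so that $f_T=0$ if $|T|>r$. For a function $g$, put
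\[
Y_T=\eps^{-|T|}\ip{f_T}{g}_X.
\]
Given $(U,X)$, this depends only on the rows $V_\nu$ with $\nu\in T$. We first show that $Y_T$ is small even if a few of these rows are fixed arbitrarily. Let $B=14A+20$.

\begin{lemma}
\label{lem:oneterm}
There are $\alpha=\alpha(\beta)>0$ and an event $\CE$, determined by $(U,X)$ and of probability at least $1-e^{-2h}$, on which the following hold for all $g$ and $T$.

(i) $|Y_T|\le e^{7r}$ for all $V$.

(ii) If $O$ is a set of neurons with $|T\cap O|\le\beta h/2$, then for all values of $(V_\nu)_{\nu\in O}$ we have $\|Y_T\|_p\le e^{-Bh}$, the norm being taken over the other rows of $V$.
\end{lemma}
\begin{proof}
Let $\CE$ be the event of Lemma~\ref{lem:tuples}, for constants $\delta<1/9$ and $B'$ chosen below. Its first bound says that the sample mean of $w_{T,F}$ is at most $\eps^{|T|}e^{4r}$. There are at most $4^r$ pairs $(F,S)$, so~\eqref{eq:weight} gives (i).

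For (ii), let $H$ be the contribution of one pair $(F,S)$ to $\ip{f_T}g_X$. As $p$ is even and the rows of $V$ are independent,
\[
E[H^p]\le e^{rp}\,E_\bi\Big[w(\bi)\prod_{\nu\in S\setminus O}\Big|E_{V_\nu}\prod_{l=1}^p\phi_\nu^F(X_{i_l})\Big|\Big].
\]
Every factor indexed by $\nu$ is at most $1$. The set $S\setminus O$ meets more than $\beta h/2$ layers. So if $\bi$ is $\delta$-good, at least $\beta h/4$ neurons $\nu=(t,j)\in S\setminus O$ have $D_{t-1}\le\delta$. For each of them, group the equal indices and apply Lemma~\ref{lem:row} to $G_{t-1}$. At least $p/2$ indices occur once, and their functions have mean zero. Hence the factor is at most $(3\sqrt\delta)^{p/2}$. Lemma~\ref{lem:tuples} now gives
\[
\|Y_T\|_p\le4^re^r\big(e^{4r}(3\sqrt\delta)^{\beta h/8}+e^{-B'h}\big).
\]
Since $r=Ah$ with $A$ absolute, this is at most $e^{-Bh}$ for $\delta$ small in terms of $\beta$ and $B'$ large.
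\end{proof}

We now gain a factor of order $n$ in the moment by summing over $T$.

\begin{theorem}
\label{thm:high}
There is an integer $k=\Omega_\beta(n^2)$ such that, on $\CE$, every $g$ satisfies
\[
E_V|\ip{f^\hi}g_X|^k\le e^{-hk}.
\]
\end{theorem}
\begin{proof}
Put $\theta=2B/\beta$ and $k=\lfloor p/(2e^{\theta+1}\eps)\rfloor$. Draw a set $T$ by including each neuron independently with probability $\eps/(1+\eps)$. Then $\ip{f^\hi}g_X=(1+\eps)^{nh}E_TY_T$. For independent copies $T_1,\ldots,T_k$ we get
\begin{equation}
\label{eq:kth}
E_V|\ip{f^\hi}g_X|^k\le e^{8hk}\,E_{T_1,\ldots,T_k}E_V\prod_{i=1}^k|Y_{T_i}|.
\end{equation}
Let $\ell_\nu$ be the number of sets $T_i$ that contain $\nu$, and let $O=\{\nu:\ell_\nu>p\}$. Call $T_i$ \emph{crowded} if $|T_i\cap O|>\beta h/2$.

Suppose that at most $k/2$ sets are crowded, and condition on $(V_\nu)_{\nu\in O}$. Every other row is an argument of at most $p$ of the $Y_{T_i}$. Lemmas~\ref{lem:holder}(ii) and~\ref{lem:oneterm} give
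\[
E_V\prod_i|Y_{T_i}|\le e^{7rk}e^{-Bhk/2}=e^{-10hk}.
\]

If more than $k/2$ sets are crowded, then $\sum_\nu\ell_\nu\one[\ell_\nu>p]>\beta hk/4$. The $\ell_\nu$ are independent, and $\Pr[\ell_\nu=l]\le(ek\eps/l)^l$. So
\[
E\exp\big(\theta\ell_\nu\one[\ell_\nu>p]\big)\le1+\sum_{l>p}\big(e^{\theta+1}k\eps/p\big)^l\le1+2^{-p}.
\]
This case therefore has probability at most $(1+2^{-p})^{nh}e^{-\theta\beta hk/4}\le2e^{-Bhk/2}$. By Lemma~\ref{lem:oneterm}(i), it contributes at most $2e^{-10hk}$ to the expectation on the right of~\eqref{eq:kth}. In total, \eqref{eq:kth} is at most $3e^{-2hk}\le e^{-hk}$.
\end{proof}

\section{Learnability}
\label{sec:learnability}

We combine the two parts into a tail bound for correlations and derive the SQ lower bound from it. We then show that there is little room to improve its parameters.

\subsection{Statistical correlations}

The next theorem bounds the correlation with any fixed function by a single random threshold, which does not depend on that function.

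\begin{theorem}
\label{thm:corr}
For every $\lambda\in(\gamma,1)$ there are $\kappa,C>0$ such that the following holds for $C\log\log n\le h\le n/\log^3n$. There is a function $R(W)\ge0$ with $\|R\|_2\le\lambda^h$ such that, for every $g$,
\[
\Pr_W\big[|\ip{f_W}g|>R(W)\big]\le\exp(-\kappa n^2h).
\]
\end{theorem}
\begin{proof}
Choose $\beta$ with $8^{\beta/2}\gamma<\lambda$. Since $\ip fg=E_X\ip fg_X$, we have $|\ip fg|\le R_0+Y$, where
\[
R_0=\Pr_X[\CE\text{ fails}]+E_x|f(x)-f^\hi(x)|,\qquad
Y=E_X\big[\one_\CE\,|\ip{f^\hi}g_X|\big].
\]
Both are functions of $(U,V)$, and $R_0$ does not depend on $g$. Taking conditional expectations gives $|\ip{f_W}g|\le E[R_0\mid W]+E[Y\mid W]$. Put $R=E[R_0\mid W]+e^{-h/2}$. By Lemmas~\ref{lem:low} and~\ref{lem:oneterm},
\[
\|R\|_2\le O(\sqrt{\log n})\,8^{\beta h/2}(\gamma+o(1))^h+2e^{-h}+e^{-h/2}.
\]
As $e^{-1/2}<\gamma$, this is at most $\lambda^h$ when $C$ is large. By Theorem~\ref{thm:high} and Jensen's inequality, $\|E[Y\mid W]\|_k\le e^{-h}$. So $E[Y\mid W]$ exceeds $e^{-h/2}$ with probability at most $e^{-hk/2}$, where $k=\Omega(n^2)$.
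\end{proof}

The threshold has to depend on $W$. In a network of depth $h$, all the weights $W^{(t)}_{11}$ exceed $3\sqrt{n\log n}$ with probability $e^{-O(nh\log n)}$, and given this event $\ip f{x_1}$ is typically close to $1$.

\subsection{Statistical query hardness}
\label{sec:sq}

In the SQ model~\cite{Kearns}, the learner submits a function $Q:\{\pm1\}^n\times\{\pm1\}\to[-1,1]$. An oracle of tolerance $\tau$ may return any number within $\tau$ of $E_x[Q(x,f(x))]$. The learner may be adaptive, randomized and computationally unbounded, and it ends by outputting a hypothesis $g$. A Boolean hypothesis has accuracy $(1+\ip fg)/2$. The following is our main result.

\begin{theorem}
\label{thm:main}
For every $\lambda\in(\sqrt{2/\pi},1)$ there are $\kappa,C>0$ such that the following holds for large $n$ and $C\log\log n\le h\le n/\log^3n$. Let $f_W$ be a random $\sgn$ network of width $n$ and depth at least $h$. There is an oracle of tolerance $\lambda^h$ against which every algorithm making at most $\exp(\kappa n^2h)$ queries outputs a hypothesis $g$ with
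\[
\Pr\big[|\ip{f_W}g|>\lambda^h\big]\le e^{-\kappa h}.
\]
The probability is over the weights and the randomness of the algorithm.
\end{theorem}
\begin{proof}
Following~\cite{BF}, write a query as $Q(x,b)=Q_0(x)+b\,Q_1(x)$ with $|Q_1|\le1$. The oracle returns $E_xQ_0(x)$ if $|\ip f{Q_1}|\le\lambda^h$, and the exact answer otherwise.

Fix the randomness of the algorithm and run it with the answer $E_xQ_0(x)$ to each of its at most $q$ queries. The functions $Q_1$ and the final hypothesis form a list of at most $q+1$ functions that does not depend on $W$. If all of them have absolute correlation at most $\lambda^h$ with $f_W$, then this run is the true run and its hypothesis satisfies the desired bound.

Apply Theorem~\ref{thm:corr} with some $\lambda'\in(\gamma,\lambda)$, and let $\kappa'$ be its constant. Some function in the list has absolute correlation above $\lambda^h$ with probability at most
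\[
\Pr[R>\lambda^h]+(q+1)e^{-\kappa'n^2h}\le(\lambda'/\lambda)^{2h}+(q+1)e^{-\kappa'n^2h}.
\]
For small $\kappa$ and $q\le\exp(\kappa n^2h)$, this is at most $e^{-\kappa h}$.
\end{proof}

\subsection{Upper bounds}
\label{sec:upper}

Two simple algorithms complement Theorem~\ref{thm:main}. The second rests on the correlation with the linearized network computed in~\cite{DGKP}.

\begin{lemma}
\label{lem:upper}
Suppose that the depth is exactly $h$.

(i) With probability $1-o(1)$, $\exp(O(n^2h\log n))$ queries of tolerance $\tau$ suffice to achieve correlation $1-2\tau-o(1)$.

(ii) Let $0<\lambda<\gamma$ and $h=\omega(\log n)$. With probability at least $e^{-o(h)}$, $n$ queries of tolerance $\lambda^h$ suffice to achieve correlation $\gamma^he^{-o(h)}$. In particular, Theorem~\ref{thm:main} fails for every $\lambda<\gamma$.
\end{lemma}
\begin{proof}
(i) With probability $1-o(1)$ all weights lie in $[-n,n]$. Round them to multiples of $n^{-3}$. The output on $x$ changes only if one of the $nh$ original preactivations is within $n^{-2}$ of zero. Each is distributed as $\N(0,n)$, so this has probability at most $n^{-1/2}$. By Markov's inequality, with probability $1-o(1)$ one of $(2n^4+1)^{n^2h}$ fixed networks has correlation $1-o(1)$ with $f$. Query all of them and output the best.

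(ii) Let $u$ be the first row of $n^{-h/2}W^{(h)}\cdots W^{(1)}$, and let $\hat f=E_x[f(x)x]$, so that $\|\hat f\|\le1$. A standard Gaussian vector $w$ satisfies $E[\sgn(w\cdot y)(w\cdot z)]=\gamma\,y\cdot z/\|y\|$. By induction on the layers, $E[u\cdot\hat f]=\gamma^h$. The variable $\|u\|^2$ is a product of $h$ independent chi-squared variables with $n$ degrees of freedom, each divided by $n$. Hence $E\|u\|^{2m}\le(1+2m/n)^{mh}$. H\"older's inequality with $m=\lceil\sqrt n\rceil$ gives
\[
\gamma^h\le e^{mh/n}\,(E\|\hat f\|)^{1-1/(2m)}.
\]
So $Z=\max_i|\hat f_i|\ge\|\hat f\|/\sqrt n$ satisfies $EZ\ge\gamma^he^{-o(h)}$. Theorem~\ref{thm:corr} holds for every base above $\gamma$, so $EZ^2\le\gamma^{2h}e^{o(h)}$. By the Paley--Zygmund inequality, $Z\ge EZ/2$ with probability at least $e^{-o(h)}$. Querying the $n$ coordinates and outputting the best signed coordinate achieves correlation at least $Z-2\lambda^h$.
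\end{proof}

\section{On extending to other input distributions}
\label{sec:other}

At logarithmic depth the inputs need not be uniform. It is enough that two independent inputs are rarely close to collinear.

\begin{corollary}
Let $\mathcal D$ be a fixed distribution on $\{\pm1\}^n$ such that independent $x,y\sim\mathcal D$ satisfy $\Pr[|x\cdot y|>n/2]\le2e^{-n/72}$. Then Theorems~\ref{thm:corr} and~\ref{thm:main} hold for inputs drawn from $\mathcal D$ when $C\log n\le h\le n/\log^3n$.
\end{corollary}
\begin{proof}
Draw the sample $X$ from $\mathcal D$. Uniformity was used only in Lemma~\ref{lem:tuples}, for separation at $t=0$ and to control $\zeta_0$. The hypothesis supplies the former. To avoid the latter, sum~\eqref{eq:telescope} over $1\le t\le h$ only. Since $D_0\le p$, the lower bound on $\sum_t\zeta_t$ decreases by at most $\delta\log(1+p/\delta)$. It is still at least $\eta h$ when $\alpha$ is small and $C$ is large.
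\end{proof}

By Hoeffding's inequality, the hypothesis holds for every distribution with at least $0.9n$ bits of min-entropy.

\section{Bounded memory}
\label{sec:memory}

A one-pass learner with $s$ bits of memory reads examples $(x_i,b_i)$ for $i=1,\ldots,N$, where the $x_i$ are now independent uniform inputs and $b_i=f_W(x_i)$. Its state $\sigma_i\in\{0,1\}^s$ is an arbitrary, possibly randomized, function of $(i,\sigma_{i-1},x_i,b_i)$. Its hypothesis $g$ is a function of $\sigma_N$.

\begin{theorem}
\label{thm:memory}
There are absolute constants $\kappa,C>0$ such that, for $C\log\log n\le h\le n/\log^3n$, every one-pass learner with $s\le\kappa n^2h^2$ and $N\le e^{\kappa h}$ satisfies $E|\ip{f_W}g|\le e^{-\kappa h}$.
\end{theorem}

Theorem~\ref{thm:corr} is an extractor property of the kind used in~\cite{GRT}. The proof below is the truncation and progress argument of~\cite{Raz,GRT}, adapted to a continuous prior with an exceptional set.

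\begin{proof}
Fix the randomness of the learner. Apply Theorem~\ref{thm:corr} with $\lambda=0.81$, and let $\kappa_0$ be its constant. Put $\tau=0.9^h$ and $L=\exp(\kappa_0n^2h/4)$. Let $\omega$ be the law of $W$ restricted to $\{R\le\tau\}$, without normalization. The omitted mass is at most $\tau$. For every $g$ and every function $0\le u(W)\le L$,
\begin{equation}
\label{eq:extract}
\int u\,|\ip{f_W}g|\,d\omega\le\tau\int u\,d\omega+L^{-3}\le\tau\Big(\frac1L+\int u\,d\omega\Big).
\end{equation}

Let $\Pr_0$ and $E_0$ refer to the run in which the labels are independent uniform signs. Define functions $u_i(\sigma_i,W)$ by
\[
u_0=1,\qquad\bar u_i=u_i\one[u_i\le L],\qquad
u_i=E_0\big[\bar u_{i-1}\,(1+b_if_W(x_i))\mid\sigma_i\big].
\]
Then $u_i\le2L$. Stop the true run as soon as $u_i(\sigma_i,W)>L$. By induction, $\Pr_0[\sigma_i=\sigma]\,u_i(\sigma,W)$ is the probability, given $W$, that the true run reaches $\sigma$ at time $i$ without having stopped earlier.

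Fix a measurable set $\CA$ of weights, and put $\Psi_i=1/L+\int_\CA u_i\,d\omega$. With $\varphi(x)=\int_\CA\bar u_{i-1}f_W(x)\,d\omega$, we have
\[
\Psi_i\le E_0[\Psi_{i-1}+b_i\varphi(x_i)\mid\sigma_i].
\]
Here $|\varphi|\le\Psi_{i-1}$, and~\eqref{eq:extract} with $g=\sgn\varphi$ gives $E_x|\varphi(x)|\le\tau\Psi_{i-1}$. Let $m=\lfloor h/20\rfloor$. Jensen's inequality and the bound $(1+y)^m\le1+2^m|y|$ for $|y|\le1$ give $E_0\Psi_i^m\le(1+2^m\tau)E_0\Psi_{i-1}^m$. Since $2^m\tau\le e^{-0.07h}$, for $i\le e^{h/20}$ we obtain
\begin{equation}
\label{eq:progress}
E_0\Psi_i^m\le2\big(1/L+\omega(\CA)\big)^m.
\end{equation}

Now fix a time $i$ and a reachable state $\sigma$. Take $\CA=\{W:u_i(\sigma,W)>L\}$ and $z=\int_\CA u_i(\sigma,W)\,d\omega$. Then $z\le2L$ and $\omega(\CA)\le z/L$. The probability that $R\le\tau$ and the run stops here is $z\Pr_0[\sigma_i=\sigma]$. If $z\ge L^{-1/2}$, then~\eqref{eq:progress} gives
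\[
{\Pr}_0[\sigma_i=\sigma]\le2\Big(\frac{1+z}{Lz}\Big)^m\le2(2L^{-1/2})^m.
\]
Summing over times and states, the probability that $R\le\tau$ and the run ever stops is at most
\[
N\big(L^{-1/2}+2^s\cdot4L\,(2L^{-1/2})^m\big).
\]
As $m\log L=\Omega(n^2h^2)$, this is at most $\tau$ for small $\kappa$. By~\eqref{eq:extract}, the runs with $R\le\tau$ that never stop contribute at most $2\tau$ to $E|\ip{f_W}g|$. The total is at most $4\tau\le e^{-\kappa h}$.
\end{proof}

At depth exactly $h$, a learner can store $O(n^2h\log n)$ examples and choose the rounded network of Lemma~\ref{lem:upper}(i) that fits them best. This uses $O(n^3h\log n)$ bits. So at $h=\lfloor n/\log^3n\rfloor$ the memory bound is tight up to a polylogarithmic factor.

\section{Conclusions}
\label{sec:conc}

For random $\sgn$ networks of depth between $\Theta(\log\log n)$ and $n/\log^3n$, the logarithm of the SQ complexity equals the number of weights, up to a factor $O(\log n)$. This holds from small constant tolerance down to tolerance $\lambda^h$, for any fixed $\lambda>\sqrt{2/\pi}$. We leave open the remaining logarithmic factor, the extension to other activations, and whether $\Omega(n^3h)$ bits of memory are needed at polylogarithmic depth. The question raised in~\cite{DGKP} of whether these networks are cryptographically hard to learn is not settled by our results.

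\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:cov}}

\begin{proof}
Let $\Gamma=\|G\|$ and let $u$ be a unit vector. By Lemma~\ref{lem:holder}(i), for every real $z$,
\[
Ee^{z\,u\cdot s_j}\le\prod_i\cosh(\Gamma zu_i)^{1/\Gamma}\le e^{\Gamma z^2/2}.
\]
Thus $u\cdot s_j/\sqrt\Gamma$ is subgaussian with variance proxy $1$. Since $Es_js_j^\top=\mu(G)$, its centered square is $Z_j(u)=u^\top(s_js_j^\top-\mu(G))u/\Gamma$. This variable is subexponential: there is an absolute $K_0\ge1$ with $Ee^{zZ_j(u)}\le e^{K_0z^2}$ for $|z|\le1/K_0$; see~\cite[Section 2.7]{Vershynin}.

The unit sphere has a $1/4$-net of size at most $9^p$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So $n\zeta\le2\max_u|\sum_jZ_j(u)|$, with $u$ ranging over the net, and
\[
Ee^{\theta n\zeta}\le2\cdot9^p\,e^{4K_0\theta^2n}\qquad\text{for }0\le\theta\le1/(2K_0).
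\]
Take $K=4K_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:row}}

\begin{proof}
We may assume that $m\ge1$ and that $\phi_1,\ldots,\phi_m$ have mean zero. Write $y=\sqrt{1-\delta}\,z+y'$, where $z\sim\N(0,I)$ and $y'$ is an independent centered Gaussian vector with covariance $G-(1-\delta)I$. This matrix lies between $0$ and $2\delta I$. Given $y'$, the coordinates of $y$ are independent. For $i\le m$, Pinsker's inequality applied to $\N(y_i',1-\delta)$ and $\N(0,1)$ gives
\[
|E[\phi_i(y_i)\mid y']|\le\sqrt{(y_i')^2-\delta-\log(1-\delta)}\le|y_i'|+\delta.
\]
The other conditional means are at most $1$ in absolute value. Let $y''=(y_1',\ldots,y_m')$. By the AM--GM and Cauchy--Schwarz inequalities,
\[
\Big|E\prod_i\phi_i(y_i)\Big|\le E\big(\delta+\|y''\|/\sqrt m\big)^m.
\]
The covariance bound gives $E\|y''\|^{2m}\le(2\delta)^m\,m(m+2)\cdots(3m-2)\le(4\delta m)^m$. By Minkowski's inequality, the right side above is at most $(\delta+2\sqrt\delta)^m\le(3\sqrt\delta)^m$.
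\end{proof}

\end{document}
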